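# Beyond Monotonicity in Iterative Regularization: $P_0$-Functions and Learning at Different Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tikhonov regularization extends from monotone to $P_0$-function complementarity problems, but projection methods and no-regret learning do not. We show that they do once the blocks of variables move at different speeds. For a Hölder continuous $P_0$-function on a product of compact convex sets, an explicit regularized projection method approaches the solution set for any pairwise distinct step size exponents in $(0,1)$, even with noisy function values. More generally, players who have no regret in the regularized problems, on separated time scales, approach the solution set in the mean. Required on all restrictions and constant shifts of the problem, this property characterizes the $P_0$-functions among the Hölder continuous ones. With exact values and one additional test, the method solves every locally Hölder continuous $P_0$ complementarity problem whose solution set is nonempty and bounded.

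**Key Words:** Nonlinear complementarity problem, $P_0$-function, iterative regularization, Nash equilibrium, no-regret learning, separation of time scales.

## 1 Introduction

Let $K=K_1\times\dots\times K_N\subseteq\mathbb R^n$ be a product of nonempty closed convex sets $K_i\subseteq\mathbb R^{n_i}$, and let $F=(F_1,\dots,F_N):K\to\mathbb R^n$ be continuous. The *variational inequality* VI$(K,F)$ asks for a vector $x\in K$ such that

$$\langle F_i(x),u-x_i\rangle\ge0\qquad\text{for all }u\in K_i,\ i=1,\dots,N.$$

We denote its solution set by $\mathcal S$ and call the indices $i$ *players*. If every $K_i$ is the half-line $\mathbb R_+$, this is the nonlinear complementarity problem. If $F_i$ is the gradient in $x_i$ of a cost function that is convex in $x_i$, then $\mathcal S$ is the set of Nash equilibria.

Tikhonov regularization replaces $F$ by $F_\varepsilon(x):=F(x)+\varepsilon x$. For monotone $F$, its theory has two parts:

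(a) VI$(K,F_\varepsilon)$ has a unique solution $x(\varepsilon)$, which approaches $\mathcal S$ as $\varepsilon\to0$ if $\mathcal S\ne\emptyset$.

(b) The regularized problems need not be solved. One projected step for each value of $\varepsilon$ suffices, and player $i$ can take this step knowing only $x_i$ and $F_i(x)$.

Facchinei and Kanzow [7] extended (a) to continuously differentiable $P_0$ complementarity problems with a nonempty bounded solution set. Continuous functions and more general sets are treated in [18, 8]. The resulting algorithms minimize a merit function or take Newton steps [7, 20], so they use the Jacobian of the whole system.

Part (b), known as *iterative regularization*, goes back to [2, 6]. It has distributed [13], stochastic [14] and payoff-based [23] versions, and a recent one for nonlinear coupling constraints [22], all for monotone problems. Related convergence theorems use a Minty-type condition [17, 1] or a generalized diagonal dominance [19]. An affine $P$-function of three variables can violate all these assumptions, and the usual iteration then fails (Example 5.3).

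In this paper we extend (b) to $P_0$-functions and show that this class is the natural limit. The iteration is

$$x_i^{k+1}=\Pi_{K_i}\Big(x_i^k-k^{-a_i}\Big(F_i(x^k)+\frac{x_i^k}{\log k}\Big)\Big),\qquad i=1,\dots,N,\tag{1}$$

where $\Pi$ is the Euclidean projection and $a_1,\dots,a_N\in(0,1)$ are any *pairwise distinct* numbers. No constant of the problem appears in (1). The players need no coordination either, since exponents drawn independently and uniformly are almost surely distinct. For compact $K$ and Hölder continuous $F$, we prove the following.

(i) If $F$ is a $P_0$-function, every sequence along which the players have no regret in the regularized problems, on separated time scales, approaches $\mathcal S$ in the mean. It does not matter which algorithms produce the sequence (Theorem 3.2).

(ii) If $F$ is a $P_0$-function, the whole sequence (1) follows the path $x(\varepsilon)$ and approaches $\mathcal S$. This remains true almost surely under noise with bounded moments of all orders (Theorem 4.2).

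(iii) If $F$ is not a $P_0$-function, the conclusion of (i) fails for some restriction and constant shift of the problem (Theorem 5.1). Without separated time scales, the same conclusion would force a weighted monotonicity of the regularized Jacobians (Proposition 5.2).

Thus the $P_0$ condition plays the same role for learners of different speeds that monotonicity plays for arbitrary learners.

Stabilization by different speeds is an old idea. Fisher and Fuller [9] proved that a matrix with positive leading principal minors becomes positive stable after a suitable diagonal scaling, and McFadden [16] developed this for nonlinear price adjustment. Borkar [4] analysed stochastic approximation on two time scales. The closest earlier work is that of Leslie and Collins [15], who give each player of a finite game a different learning rate. Their general theorem assumes that the dynamics of the faster players have globally attracting rest points, and they verify this in particular games. Here no assumption is made on any limiting dynamics. The faster players may have a continuum of equilibria, and one fixed schedule has to keep up with a regularization that vanishes. To our knowledge, (i)–(iii) are new.

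Section 2 contains the basic estimate. Sections 3, 4 and 5 prove (i), (ii) and (iii). Section 4 also gives a payoff-based method and a linearly convergent one for Lipschitz continuous uniform $P$-functions. Section 6 removes the compactness of $K$ and covers every problem treated in [7, Theorem 5.4].

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and put $\|x\|:=\max_i|x_i|$. The letter $C$ denotes constants that do not depend on the iteration index. For $x,y\in K$ and $\varepsilon\ge0$, let

$$\Delta_{\varepsilon,i}(x,y):=\langle x_i-y_i,F_{\varepsilon,i}(x)-F_{\varepsilon,i}(y)\rangle,\qquad \Delta_i:=\Delta_{0,i}.$$

**Definition 2.1** *We call $F$*

*(a) a* $P_0$-function *if for all $x\ne y$ in $K$ there is an $i$ with $x_i\ne y_i$ and $\Delta_i(x,y)\ge0$;*

*(b) a* $P$-function *if $\max_i\Delta_i(x,y)>0$ for all $x\ne y$ in $K$;*

*(c) a* uniform $P$-function *with modulus $\mu>0$ if $\max_i\Delta_i(x,y)\ge\mu\|x-y\|^2$ for all $x,y\in K$.*

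These are the usual notions for product sets [8, Section 3.5]. Monotone functions are $P_0$-functions, and they remain so when each $F_i$ is multiplied by its own positive weight. Other examples are games in which each cost is convex in its own variable and the dependence between the players is acyclic, and Jordan's matching pennies game [12], which underlies the impossibility theorem of [11]. If $F$ is a $P_0$-function, then $F_\varepsilon$ is a $P$-function for every $\varepsilon>0$.

For the rest of this section, $K$ is compact. The *gap* of player $i$ is

$$g_{\varepsilon,i}(x):=\max_{u\in K_i}\langle F_{\varepsilon,i}(x),x_i-u\rangle\ge0 .$$

All gaps vanish exactly at the solutions of VI$(K,F_\varepsilon)$, and

$$\Delta_{\varepsilon,i}(x,y)\le\langle F_{\varepsilon,i}(x),x_i-y_i\rangle+g_{\varepsilon,i}(y)\le g_{\varepsilon,i}(x)+g_{\varepsilon,i}(y).\tag{2}$$

**Lemma 2.2** *Let $F_\varepsilon$ be a $P$-function. For every $x\in K$ and every $i$, there is exactly one $y=Y_i(x,\varepsilon)\in K$ with*

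$$y_j=x_j\quad(j<i),\qquad g_{\varepsilon,j}(y)=0\quad(j\ge i).$$

*It depends continuously on $x$, and $Y_1(x,\varepsilon)=x(\varepsilon)$.*

**Proof.** A continuous variational inequality on a nonempty compact convex set has a solution [8, Corollary 2.2.5]. Applying this to the players $j\ge i$ gives existence. By (2), two such points satisfy $\Delta_{\varepsilon,j}\le0$ for all $j$, so they coincide. The map $Y_i(\cdot,\varepsilon)$ has a closed graph and values in a compact set, hence is continuous. □

The function $F_\varepsilon$ need not be a uniform $P$-function [7, Example 2.4]. The next lemma gives a substitute that deteriorates only polynomially in $\varepsilon$. The auxiliary point in its proof is modelled on the one in [7, Proposition 3.4].

**Lemma 2.3** *Let $F$ be a Hölder continuous $P_0$-function. There are constants $C,M,\beta>0$ such that*

$$\|x-y\|\le C\varepsilon^{-M}\big(\max_i\Delta_{\varepsilon,i}(x,y)\big)^\beta\qquad\text{for all }x,y\in K,\ \varepsilon\in(0,1].$$

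**Proof.** Let $\|F(x)-F(y)\|\le L\|x-y\|^\alpha$ on $K$, where $\alpha\in(0,1]$ and $2L\ge(\operatorname{diam}K)^{1-\alpha}$. Given $x\ne y$, put

$$t_0:=\|x-y\|,\qquad t_{s+1}:=\Big(\frac{\varepsilon t_s}{2L}\Big)^{1/\alpha}\le t_s .$$

At most $N-1$ of the numbers $|x_i-y_i|$ are smaller than $t_0$. Hence, for some $s\in\{0,\dots,N-1\}$, none of them lies in $[t_{s+1},t_s)$. Let $J:=\{i:|x_i-y_i|\ge t_s\}$, which is nonempty. Define $z\in K$ by $z_i:=y_i$ for $i\in J$ and $z_i:=x_i$ otherwise.

The $P_0$ property for the pair $x,z$ gives an $i\in J$ with $\langle x_i-y_i,F_i(x)-F_i(z)\rangle\ge0$. Since $\|z-y\|\le t_{s+1}$, we also have

$$|F_i(z)-F_i(y)|\le\frac{\varepsilon t_s}2\le\frac\varepsilon2|x_i-y_i|.$$

Therefore

$$\Delta_{\varepsilon,i}(x,y)\ge\frac\varepsilon2|x_i-y_i|^2\ge\frac\varepsilon2t_{N-1}^2 .$$

Finally, $t_{N-1}$ is a fixed power of $\varepsilon/(2L)$ times $t_0^{1/\alpha^{N-1}}$. The assertion follows with $\beta=\alpha^{N-1}/2$. □

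We treat two settings together. In both, $K$ is compact and sequences start at an arbitrary index $k_0\ge3$.

**(A)** $F$ is a continuous $P$-function and $\varepsilon_k:=0$. A sequence $u_k\ge0$ is *negligible* if $u_k\to0$.

**(B)** $F$ is a Hölder continuous $P_0$-function and $\varepsilon_k:=1/\log k$. A sequence $u_k\ge0$ is *negligible* if $u_k=O((\log k)^{-m})$ for every $m$.

In either setting, $u_k\ge0$ is *negligible in the mean* if $k^{-1}\sum_{l=k}^{2k-1}u_l$ is negligible. Negative powers of $k$ are negligible. If $u_k$ is negligible, then so is $\sup_{l\ge k/2}u_l$. By compactness and continuity, $\operatorname{dist}(x(\varepsilon_k),\mathcal S)\to0$.

We write $F^k,\Delta_i^k,g_i^k$ for $F_\varepsilon,\Delta_{\varepsilon,i},g_{\varepsilon,i}$ with $\varepsilon=\varepsilon_k$. Since $F$ and $K$ are bounded and $|\varepsilon_l-\varepsilon_k|\le(l-k)/k$ for $l\ge k$, we have

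$$|\Delta_i^k(x,y)|\le C|x_i-y_i|,\qquad |g_i^l(y)-g_i^k(y)|\le C\,\frac{l-k}k\quad(l\ge k).\tag{3}$$

**Lemma 2.4** *In settings (A) and (B), there are functions $\Omega_k(t)$, nondecreasing in $k$ and in $t\ge0$, such that*

$$\|x-y\|\le\Omega_k\big(\max_i\Delta_i^k(x,y)\big),\qquad |g_i^k(x)-g_i^k(y)|\le\Omega_k(\|x-y\|)\tag{4}$$

*for all $x,y\in K$. If $u_k$ is negligible, or negligible in the mean, then $\Omega_k(u_k)$ has the same property.*

**Proof.** In setting (A), compactness shows that (4) holds with one bounded nondecreasing function that tends to zero at zero. Its least concave majorant has the same properties, and we take this majorant for every $\Omega_k$.

In setting (B), take $\Omega_k(t):=C\varepsilon_k^{-M}t^\beta$. Lemma 2.3 and the Hölder continuity of $F$ give (4) once $\beta\le1$ is small enough and $C$ is large enough, because all arguments in (4) are bounded.

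The statement on negligible sequences is now immediate. The statement on means follows from Jensen's inequality, since $\Omega_l\le C\Omega_k$ for $l\le2k$. □

## 3 Convergence of No-Regret Sequences

Let $\{x^k\}\subseteq K$ be any sequence. The (linearized) *regret* of player $i$ in the regularized problems, over the $w$ steps starting at $k$, is

$$\operatorname{Reg}_i(k,w):=\max_{u\in K_i}\sum_{l=k}^{k+w-1}\langle F_i^l(x^l),x_i^l-u\rangle .$$

**Definition 3.1** *We call $\{x^k\}$ a* separated no-regret sequence *if the players can be numbered, and window lengths $w=w_i(k)\in\mathbb N$ with $w_i(k)/k$ negligible can be chosen, so that for every $i$:*

*(a) $\max\{0,\operatorname{Reg}_i(k,w)\}/w$ is negligible;*

*(b) $\max_{k\le l<k+w}|x_j^l-x_j^k|$ is negligible for every $j<i$.*

So player 1 is the slowest, and each player has no regret on windows during which all slower players hardly move.

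Here is a convenient sufficient condition. Suppose that there are exponents $1=a_0>a_1>\dots>a_N>0$ and a number $c>0$ with

$$|x_i^{k+1}-x_i^k|\le k^{-a_i+o(1)},\qquad \operatorname{Reg}_i(k,w)\le k^{a_i+o(1)}+Cwk^{-c}\quad(w\le k).\tag{5}$$

Then Definition 3.1 holds with $w_i(k)=\lceil k^{b_i}\rceil$ for any $b_i\in(a_i,a_{i-1})$. Bounds of the form (5) are standard for online methods with learning rate $k^{-a_i}$; see [24] for the projected gradient method. Each player can guarantee them alone, whatever the others do.

**Theorem 3.2** *In settings (A) and (B), let $\{x^k\}$ be a separated no-regret sequence. Then $\|x^k-x(\varepsilon_k)\|$ is negligible in the mean. In particular,*

$$\lim_{T\to\infty}\frac1T\sum_{k=k_0}^T\operatorname{dist}(x^k,\mathcal S)=0.\tag{6}$$

**Proof.** We show for $i=N,N-1,\dots,1$ that $g_i^l(x^l)$ is negligible in the mean. Fix $i$ and assume that this is known for all $j>i$.

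Partition the indices into consecutive windows of the form $W=[k,k+w_i(k))$. Apart from finitely many windows, $W\subseteq[k,2k)$. For $l\in W$, put

$$y^l:=Y_i(x^k,\varepsilon_k),\qquad D_l:=\Delta_i^l(x^l,y^l).$$

Thus $y^l$ is constant on each window. By (3), $g_j^l(y^l)$ is negligible for $j\ge i$.

*The other players.* For $j<i$ we have $y_j^l=x_j^k$, so $|\Delta_j^l(x^l,y^l)|$ is negligible by (3) and Definition 3.1 (b). For $j>i$ we use (2) and the induction hypothesis. Together these give a sequence $u_l\ge0$, negligible in the mean, with

$$\Delta_j^l(x^l,y^l)\le u_l\qquad\text{for all }j\ne i.\tag{7}$$

*A lower bound for $D_l$.* If $D_l\le0$, then (4) and (7) give $\|x^l-y^l\|\le\Omega_l(u_l)$. In view of (3), we therefore always have

$$D_l\ge-C\,\Omega_l(u_l).\tag{8}$$

*An upper bound for the sums of $D_l$.* The first inequality in (2) and Definition 3.1 (a) give a negligible sequence $v_l$ such that, on every window,

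$$\sum_{l\in W}D_l\le\operatorname{Reg}_i(k,w_i(k))+\sum_{l\in W}g_i^l(y^l)\le\sum_{l\in W}v_l .$$

Since $|D_l|=D_l+2\max\{0,-D_l\}$, this and (8) imply

$$\sum_{l\in W}|D_l|\le\sum_{l\in W}\big(v_l+2C\,\Omega_l(u_l)\big).$$

For large $m$, the windows that meet $[m,2m)$ lie in $[m/2,4m)$. Hence $|D_l|$ is negligible in the mean by Lemma 2.4.

By (7) and the first inequality in (4), $\|x^l-y^l\|$ is negligible in the mean. By the second inequality in (4), so is $g_i^l(x^l)$. This completes the induction.

Finally, (2) and (4) give $\|x^l-x(\varepsilon_l)\|\le\Omega_l(\max_ig_i^l(x^l))$, which proves the first assertion. Summation over dyadic intervals gives (6). □

Note that (6) concerns the points $x^k$ themselves and not their averages. It says that $\operatorname{dist}(x^k,\mathcal S)\to0$ along a set of indices of density one. In the monotone case one adds the regrets of all players, which is of no use for a $P_0$-function. Inequality (8) replaces that step: it prevents a player from making up for positive regret at some times by negative regret at others.

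## 4 Behaviour of the Projection Method

For the iteration (1), no exceptional indices are needed. We allow errors in the function values.

**Algorithm 4.1** *(Iterative Regularization with Separated Step Sizes)*

*(S.0) Choose pairwise distinct $a_1,\dots,a_N\in(0,1)$, an index $k_0\ge3$ and $x^{k_0}\in K$. Set $k:=k_0$.*

*(S.1) Each player $i$ obtains an estimate $\hat F_i^k$ of $F_i(x^k)$ and sets*

$$x_i^{k+1}:=\Pi_{K_i}\big(x_i^k-k^{-a_i}(\hat F_i^k+\varepsilon_kx_i^k)\big).$$

*(S.2) Increase $k$ by one and return to (S.1).*

Let $\{\mathcal F_k\}$ be a filtration for which $x^k$ is $\mathcal F_k$-measurable. We assume that

$$\hat F^k=F(x^k)+b^k+\xi^k,\tag{9}$$

where $\|b^k\|$ is almost surely negligible, $\xi^k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E[\xi^k\mid\mathcal F_k]=0$, and $\mathbb E\|\xi^k\|^p\le k^{o(1)}$ for each fixed $p\ge2$. Exact values and Gaussian noise of bounded variance are included.

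**Theorem 4.2** *In settings (A) and (B), let $\{x^k\}$ be generated by Algorithm 4.1 with estimates as in (9). Then, almost surely, $\|x^k-x(\varepsilon_k)\|$ is negligible and $\operatorname{dist}(x^k,\mathcal S)\to0$.*

**Proof.** Number the players so that $a_1>\dots>a_N$, and put $a_0:=1$ and $a_{N+1}:=0$. Choose $\delta>0$ with $4\delta<a_{i-1}-a_i$ for $i=1,\dots,N+1$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\|\xi^k\|\le k^\delta$ for large $k$. Hence

$$\|\hat F^k+\varepsilon_kx^k\|\le Ck^\delta.\tag{10}$$

In pathwise estimates such as this one, constants may depend on the sample point.

We show for $i=N,\dots,1$ that $g_i^k(x^k)$ is almost surely negligible. The theorem then follows from (2) and (4) as before. Fix $i$ and assume the claim for all $j>i$. For large $k$, put

$$k':=k-\lceil k^{a_i+\delta}\rceil\ge k/2,\qquad y:=Y_i(x^{k'},\varepsilon_k).$$

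For $k'\le l\le k$, put

$$\gamma_l:=l^{-a_i},\qquad V_l:=|x_i^l-y_i|^2,\qquad D_l:=\Delta_i^l(x^l,y).$$

*Step 1: the other players.* By (10), a player $j<i$ moves by at most $Ck^{a_i-a_{i-1}+2\delta}\le Ck^{-2\delta}$ during $[k',k]$. By (3), $g_j^l(y)\le Ck^{-3\delta}$ on this interval for $j\ge i$. Using (2), (3) and the induction hypothesis, we find a negligible sequence $\rho_k\ge k^{-\delta/2}$ such that, for $k'\le l\le k$,

$$\Delta_j^l(x^l,y)\le\rho_k\quad(j\ne i),\qquad g_i^l(y)+|b_i^l|\operatorname{diam}K\le\rho_k.\tag{11}$$

*Step 2: a descent inequality.* The projection is nonexpansive, so (2) and (11) give

$$V_{l+1}\le V_l-2\gamma_l(D_l-\rho_k)+\eta_l\qquad(k'\le l<k),\tag{12}$$

where

$$\eta_l:=-2\gamma_l\langle\xi_i^l,x_i^l-y_i\rangle+\gamma_l^2|\hat F_i^l+\varepsilon_lx_i^l|^2 .$$

By (10), the quadratic terms add up to at most $Ck^{3\delta-a_i}\le Ck^{-\delta}$.

The point $y$ is $\mathcal F_{k'}$-measurable by Lemma 2.2, so the linear terms are martingale differences. By the Burkholder–Davis–Gundy and Minkowski inequalities, the maximum of their absolute partial sums has $L^p$-norm at most

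$$C_p\Big(\sum_{l=k'}^{k-1}\gamma_l^2\big(\mathbb E\|\xi^l\|^p\big)^{2/p}\Big)^{1/2}\le k^{(\delta-a_i)/2+o(1)}\le k^{-3\delta/2+o(1)} .$$

The probability that this maximum exceeds $k^{-\delta}$ is thus at most $k^{-p\delta/2+o(1)}$, which is summable for large $p$. Consequently, almost surely and for all large $k$, the sum of the $\eta_l$ over any subinterval of $[k',k)$ is at most $Ck^{-\delta}$.

*Step 3: player $i$ comes close to $y_i$ and stays there.* Suppose that $D_l>2\rho_k$ for all $l\in[k',k)$. Since $\sum_{l=k'}^{k-1}\gamma_l\ge k^\delta$, inequality (12) gives

$$V_k\le(\operatorname{diam}K)^2-2k^{\delta/2}+Ck^{-\delta},$$

which is impossible for large $k$. So there is a last index $s\in[k',k)$ with $D_s\le2\rho_k$.

By (4) and (11), $V_s\le\Omega_k(2\rho_k)^2$. The single step from $s$ to $s+1$ increases $V$ by at most $Ck^{\delta-a_i}$, by (10). Applying (12) to the remaining steps, we obtain

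$$V_k\le\Omega_k(2\rho_k)^2+Ck^{-\delta}.$$

Thus $|x_i^k-y_i|$ is negligible, and so is $|D_k|$ by (3). Now (11) and the two inequalities in (4) show that $\|x^k-y\|$ and $g_i^k(x^k)$ are negligible. □

The iterates therefore converge to a single solution whenever the Tikhonov path does. This is the case if $\mathcal S$ is a singleton, and for monotone $F$, where the limit is the solution of least Euclidean norm. It is also the case if $K$ and $F$ are semialgebraic, because a bounded semialgebraic curve has a limit; compare [21].

In a game, the players do not even need their own gradients. We use the one-point estimator of [10] in the form given in [5].

**Corollary 4.3** *In setting (A) or (B), let $F_i=\nabla_{x_i}f_i$ for continuous costs $f_i$, and let each $K_i$ contain a ball with centre $p_i$ and radius $r_i>0$. Put $\sigma_k:=\exp(-\sqrt{\log k})$. In step (S.1), let each player independently draw $z_i^k$ uniformly from the unit sphere and use*

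$$\hat x_i^k:=(1-\sigma_k)x_i^k+\sigma_k(p_i+r_iz_i^k),\qquad \hat F_i^k:=\frac{n_i}{\sigma_kr_i}f_i(\hat x^k)z_i^k .$$

*Then the points $\hat x^k\in K$ that are played satisfy $\operatorname{dist}(\hat x^k,\mathcal S)\to0$ almost surely.*

**Proof.** By the divergence theorem, $\mathbb E[\hat F_i^k\mid\mathcal F_k]$ is an average of values of $F_i$ at points within distance $\sigma_k\operatorname{diam}K$ of $x^k$. The bias is therefore negligible. The noise is bounded by $C/\sigma_k=k^{o(1)}$. Hence Theorem 4.2 applies, and $\|\hat x^k-x^k\|\to0$. □

When the constants of the problem are known, fixed step sizes give a linear rate. The following result is a global, constrained and nonlinear counterpart of the Fisher–Fuller theorem. Here $K$ need not be bounded.

**Theorem 4.4** *Let $F$ be a uniform $P$-function with modulus $\mu$ and Lipschitz constant $L\ge\mu$ in the norm $\|\cdot\|$. Put $\lambda:=\mu^2/(16L^2)$, $\theta_N:=1$ and $\theta_{i-1}:=\lambda^{i+1}\theta_i$. Then, from every starting point in $K$, the iteration*

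$$x_i^+:=(1-\theta_i)x_i+\theta_i\Pi_{K_i}\big(x_i-\mu L^{-2}F_i(x)\big)$$

*converges to the unique solution $x^*$. The error after $k$ steps is $O((1-5\lambda\theta_1)^k)$.*

**Proof.** By scaling, let $L=1$. A variational inequality with a continuous uniform $P$-function on a closed convex product set has a unique solution [8, Proposition 3.5.10]. Hence there is a unique point $y^i=y^i(x)$ that agrees with $x$ for the players $j<i$ and satisfies the variational inequalities of the players $j\ge i$. In particular, $y^1=x^*$ and $y^{N+1}=x$. Put

$$e_i:=|x_i-y_i^i|,\qquad d_i:=\|y^{i+1}-y^i\|,\qquad E:=\max_i\lambda^{-i}e_i .$$

We have $\Delta_j(y^{i+1},y^i)\le0$ for $j\ne i$, and therefore

$$\mu d_i^2\le\Delta_i(y^{i+1},y^i)\le e_id_i .$$

Thus $e_i\le d_i\le e_i/\mu$, and $\|x-x^*\|\le\mu^{-1}\sum_je_j\le E$. In the same way,

$$\|y^i(x^+)-y^i(x)\|\le\mu^{-1}\max_{j<i}|x_j^+-x_j|\qquad(i>1).\tag{13}$$

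Let $p_i:=\Pi_{K_i}(x_i-\mu F_i(x))$. Since $y_i^i=\Pi_{K_i}(y_i^i-\mu F_i(y^i))$ and $y_i^{i+1}=x_i$, we get

$$\begin{aligned}|p_i-y_i^i|&\le\big|x_i-y_i^i-\mu\big(F_i(y^{i+1})-F_i(y^i)\big)\big|+\mu\|x-y^{i+1}\|\\&\le(e_i^2-\mu^2d_i^2)^{1/2}+\sum_{j>i}e_j\\&\le(1-8\lambda)\lambda^iE+2\lambda^{i+1}E .\end{aligned}$$

It follows that $|x_i^+-y_i^i|\le(1-6\lambda\theta_i)\lambda^iE$ and $|x_i^+-x_i|\le2\lambda\theta_iE$. The right-hand side of (13) is therefore at most $\theta_{i-1}E=\theta_i\lambda^{i+1}E$, while $y^1$ does not move. The new value of $e_i$ is thus at most $(1-5\lambda\theta_i)\lambda^iE$, and the new value of $E$ is at most $(1-5\lambda\theta_1)E$. □

## 5 Necessity of the Assumptions

In this section $K$ is compact. Unless stated otherwise, $\varepsilon_k$ and the word "negligible" have the meaning of setting (B), but $F$ need not be a $P_0$-function. A *subproblem* is a problem VI$(K',F+q)$, where $q\in\mathbb R^n$ and $K'$ is a product of nonempty closed convex sets $K_i'\subseteq K_i$. In a game, this amounts to restricting the strategy sets and adding linear terms to the costs.

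**Theorem 5.1** *For a Hölder continuous function $F$ on $K$, the following statements are equivalent.*

*(a) $F$ is a $P_0$-function.*

*(b) In every subproblem, every separated no-regret sequence approaches the solution set in the sense of (6).*

*(c) In every subproblem, the distance between any two sequences generated by (1), with the same pairwise distinct exponents and the same starting index, tends to zero.*

**Proof.** Subproblems inherit the $P_0$ property, so (a) implies (b) and (c) by Theorems 3.2 and 4.2.

Suppose that (a) fails. Then there are $x\ne y$ with $\Delta_i(x,y)<0$ whenever $x_i\ne y_i$. Let $K_i'$ be the segment from $x_i$ to $y_i$, and let $q:=-(F(x)+F(y))/2$. Players with $x_i=y_i$ never move and have no regret, so we discard them. Write the points of $K'$ as $z_i=x_i+t_i(y_i-x_i)$ with $t\in[0,1]^N$, and put

$$h_i^k(t):=\langle F_i^k(z)+q_i,y_i-x_i\rangle .$$

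The regret of player $i$ against $u\in[0,1]$ is then a sum of terms $h_i^l(t^l)(t_i^l-u)$.

As $k\to\infty$, we have $h_i^k(\mathbf 0)\to-\Delta_i(x,y)/2$ and $h_i^k(\mathbf 1)\to\Delta_i(x,y)/2$. So there are $B,c>0$ and $\eta\in(0,1)$ such that, for all $i$ and all large $k$,

$$|h_i^k|\le B,\qquad h_i^k\ge c\ \text{ on }[0,\eta]^N,\qquad h_i^k(\mathbf 1)\le-c.\tag{14}$$

For a large starting index, both $x$ and $y$ are therefore fixed by (1). Thus (c) fails. Letting $k\to\infty$ in (14) also shows that $\mathbf 0$ is the only solution of the subproblem in $[0,\eta]^N$.

To disprove (b), choose $1>b_1>a_1>b_2>a_2>\dots>b_N>a_N>0$ and an integer $A\ge2NB/c$. We construct a sequence in rounds, starting at a large index. A round that begins at time $k$ starts at $t=\mathbf 0$ and uses the numbers $\tau_i:=\lceil k^{a_i}\rceil$.

The first half of the round consists of phases $i=1,\dots,N$, followed by a rest of $A\tau_1$ steps at $t=\mathbf 1$. Phase $i$ lasts $\tau_i$ steps, during which

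- the players $j<i$ stay at $1$;
- player $i$ moves towards $1$ with steps of length $1/\tau_i$ and stops on arrival;
- the players $j>i$ take the steps $t_j\leftarrow\Pi_{[0,1]}(t_j-h_j^l(t)/\tau_j)$.

The second half is the same with the target $0$ in place of $1$. A round lasts between $\tau_1$ and $2(N+A)\tau_1$ steps.

We check Definition 3.1 with $w_i(k):=\lceil k^{b_i}\rceil$. Player $j$ moves by $O(k^{-a_j})$ in step $k$, which gives condition (b).

Over a full round, the regret of player 1 against any $u$ is at most

$$2NB\tau_1-cA\tau_1(1-u)-cA\tau_1u\le0 .$$

A window contains at most two incomplete rounds, so $\operatorname{Reg}_1(k,w_1(k))\le Ck^{a_1}$.

For large $k$, a window of a player $j>1$ meets at most two rounds. The rests contribute no positive regret, by (14). The phases $i\ge j$ last $O(k^{a_j})$ steps altogether. On $w$ consecutive steps of a phase $i<j$, the regret is at most $\tau_j/2+B^2w/(2\tau_j)$, as one sees by summing

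$$h_j^l(t^l)(t_j^l-u)\le\frac{\tau_j}2\big((t_j^l-u)^2-(t_j^{l+1}-u)^2\big)+\frac{B^2}{2\tau_j}.$$

Hence $\operatorname{Reg}_j(k,w_j(k))/w_j(k)\le C(k^{a_j-b_j}+k^{-a_j})$, and condition (a) of the definition holds for all players.

At the beginning of a round, the players $j>1$ stay at $0$ as long as $t_1\le\eta$, again by (14). The steps with $\eta/3\le t_1\le2\eta/3$ make up a fraction of the round that is bounded away from zero. At these steps $t$ has distance at least $\eta/3$ from every solution. So (6) fails. □

If the separation condition is omitted, a form of monotonicity comes back. The proof uses the theorem of the alternative that is behind the test for diagonal stability in [3].

**Proposition 5.2** *Suppose that, in every subproblem, (6) holds for every sequence satisfying condition (a) of Definition 3.1. Let $F$ be differentiable at an interior point $y$ of $K$. Then, for every $\varepsilon>0$, there are weights $\lambda_i>0$ such that*

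$$\sum_i\lambda_i\langle v_i,(F_\varepsilon'(y)v)_i\rangle>0\qquad\text{for all }v\ne0 .$$

**Proof.** Put $Q_i(v):=\langle v_i,(F_\varepsilon'(y)v)_i\rangle$. If the compact convex hull of $\{Q(v):\|v\|=1\}$ does not meet $-\mathbb R_+^N$, strict separation gives nonnegative weights with the required property. A small perturbation makes them positive.

Otherwise there are nonzero vectors $v^1,\dots,v^m$ with $\sum_sQ(v^s)\le0$. Restrict to $\{y_i\}$ every player for whom all $v_i^s$ vanish. For small $r>0$, let the sequence cycle through the $2m$ points $y\pm rv^s$, and let $-q$ be the average of $F$ over these points. For a remaining player $i$ and any $u\in K_i$, summation over one period gives

$$\begin{aligned}\sum\langle F_i(x)+q_i,x_i-u\rangle&=r\sum_s\langle F_i(y+rv^s)-F_i(y-rv^s),v_i^s\rangle\\&\le-2\varepsilon r^2\sum_s|v_i^s|^2+o(r^2)<0 .\end{aligned}$$

Since $\varepsilon_k\to0$, condition (a) holds with windows of length $2m$. The sum is nonzero, so $F_i(x)+q_i\ne0$ at one of the points. As $x_i$ is interior to $K_i$, this point is not a solution. This contradicts (6). □

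Three examples show that the remaining hypotheses cannot simply be dropped.

**Example 5.3** *(Equal exponents.)* On $K=[-1,1]^3$, let

$$F(x):=(x_1+4x_2,\ x_2+4x_3,\ x_3+4x_1).$$

The principal minors of the Jacobian are $1$ and $65$. So $F$ is a $P$-function and $\mathcal S=\{0\}$. For each $i$, the sum of $x_iF_i(x)$ over the three cyclic shifts of $(1,-1,0)$ equals $-2$. Hence no positive weights make $F$ monotone or make it satisfy the Minty condition.

Run (1) with a common step size $\gamma_k\le1/6$, starting off the diagonal. Before projection, a step multiplies the length of the component orthogonal to the diagonal by

$$\big|1-\gamma_k(1+\varepsilon_k+4e^{2\pi\mathrm i/3})\big|\ge1+\gamma_k(1-\varepsilon_k)\ge1,$$

and it multiplies the sum of the coordinates by a number in $[0,1)$. The projection could create a diagonal point only if all coordinates were at least $1$, or all at most $-1$. The bound on the sum excludes this, so the iterates stay off the diagonal. If they converged to $0$, the projection would eventually be inactive and their distance from the diagonal could not decrease. Thus they do not converge to the solution.

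**Example 5.4** *(No regularization.)* The function $F(x):=(x_2,-x_1)$ is monotone on $[-1,1]^2$, and $\mathcal S=\{0\}$. With $\varepsilon_k=0$, the points $x^k:=(0,(-1)^k)$ satisfy Definition 3.1 with windows of length 2. So setting (A) does not extend to $P_0$-functions.

**Example 5.5** *(No Hölder continuity.)* Let $\phi$ be the odd continuous function with $\phi(t)=(\log(e/t))^{-1/2}$ for $0<t\le1$. On $[-1,1]^3$, let

$$F(x):=(x_1,\ x_2-x_3,\ \phi(x_1)).$$

This is a $P_0$-function: take the first coordinate, in the order $1,3,2$, in which two points differ. Its solution set is $\{x\in K:x_1=0,\ x_2=x_3\}$.

Consider $x^k:=(-1)^k(1/k,0,-1)$ and windows of length 2. The regret and the movement of player 1 are $O(1/k)$, and those of player 2 vanish. Player 3 has gap zero because $\phi(1/k)>\varepsilon_k$ for large $k$. So this is a separated no-regret sequence, and it stays at distance at least $1/2$ from $\mathcal S$.

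## 6 Unbounded Feasible Sets

We return to the situation of [7]. Let $F$ be a continuous $P_0$-function on all of $\mathbb R^n$, let $K$ be any product of nonempty closed convex sets, and let $\mathcal S$ be nonempty and bounded. No bound on $\mathcal S$ is assumed to be known, and no growth condition is imposed on $F$. Put

$$K^R:=\{x\in K:\|x\|\le R\},\qquad H_{\varepsilon,R}(x):=x-\Pi_{K^R}(x-F_\varepsilon(x)).$$

The set $K^R$ is a product of compact convex sets $K_i^R$. For a complementarity problem, it is the box $[0,R]^n$.

**Algorithm 6.1** *(Iterative Regularization with Expanding Bounds)*

*(S.0) Choose pairwise distinct $a_1,\dots,a_N\in(0,1)$, a point $x^3\in K$ and $R_3\ge\|x^3\|+1$. Set $k:=3$.*

*(S.1) With $\varepsilon_k:=1/\log k$, set $x_i^{k+1}:=\Pi_{K_i^{R_k}}\big(x_i^k-k^{-a_i}F_{\varepsilon_k,i}(x^k)\big)$ for all $i$.*

*(S.2) If $\|H_{\varepsilon_k,R_k}(x^k)\|\le\varepsilon_k$ and $\|x^k\|\ge R_k-1$, set $R_{k+1}:=R_k+1$. Otherwise set $R_{k+1}:=R_k$.*

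*(S.3) Increase $k$ by one and return to (S.1).*

Each iteration uses one exact value of $F$. The next lemma is a version of [7, Theorem 5.4] that is uniform in $R$. As in [18], univalence takes the place of the mountain pass theorem.

**Lemma 6.2** *For every bounded open set $U\supseteq\mathcal S$, there is an $\eta>0$ such that the conditions $0<\varepsilon\le\eta$, $R\ge1/\eta$ and $\|H_{\varepsilon,R}(x)\|\le\eta$ imply $x\in U$.*

**Proof.** If $H_{\varepsilon,R}(x)=H_{\varepsilon,R}(y)$, the firm nonexpansiveness of the projections onto the sets $K_i^R$ gives $\Delta_{\varepsilon,i}(x,y)\le0$ for all $i$. Hence $x=y$. Moreover, $H_{\varepsilon,R}$ differs from the identity by a bounded map, so it is proper. By invariance of domain, it is a homeomorphism of $\mathbb R^n$.

The function $H(x):=x-\Pi_K(x-F(x))$ vanishes exactly on $\mathcal S$, so $m:=\min_{\partial U}\|H\|$ is positive. For all large $R$ and small $\varepsilon$, we have $\|H_{\varepsilon,R}-H\|<m/2$ on the closure of $U$. The connected set $\{x:\|H_{\varepsilon,R}(x)\|\le m/2\}$ then contains $\mathcal S$ and does not meet $\partial U$. It is therefore contained in $U$. □

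**Theorem 6.3** *Let $F$ be a locally Hölder continuous $P_0$-function on $\mathbb R^n$, and let $\mathcal S$ be nonempty and bounded. Then Algorithm 6.1 increases $R_k$ only finitely often,*

$$\|x^k-x(\varepsilon_k)\|=O((\log k)^{-m})\quad\text{for every }m,\qquad\text{and}\qquad\operatorname{dist}(x^k,\mathcal S)\to0 .$$

**Proof.** Suppose that $R_k$ is increased infinitely often. At the corresponding iterations, $\|x^k\|\ge R_k-1\to\infty$, whereas Lemma 6.2 shows that these points are bounded. Hence $R_k=R$ for all large $k$.

From then on, the method is Algorithm 4.1 on $K^R$ in setting (B). Let $z^k$ solve VI$(K^R,F_{\varepsilon_k})$. By Theorem 4.2, $\|x^k-z^k\|$ is negligible. By Hölder continuity, so is $\|H_{\varepsilon_k,R}(x^k)\|$. The first condition in (S.2) thus holds for all large $k$, and so the second one must fail.

Consequently $\|z^k\|<R$ for large $k$. The added bound is then inactive, and $z^k$ solves VI$(K,F_{\varepsilon_k})$. Since $F_{\varepsilon_k}$ is a $P$-function, $z^k=x(\varepsilon_k)$. This sequence is bounded, and by continuity all its accumulation points lie in $\mathcal S$. □

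For merely continuous $F$, we obtain the same conclusion along a subsequence that the algorithm itself identifies.

**Corollary 6.4** *Let $F$ be a continuous $P_0$-function on $\mathbb R^n$, and let $\mathcal S$ be nonempty and bounded. In Algorithm 6.1, take $\varepsilon_k:=1/R_k$ and omit the condition $\|x^k\|\ge R_k-1$. Then the test in (S.2) succeeds infinitely often, and $\operatorname{dist}(x^k,\mathcal S)\to0$ along the iterations at which it succeeds.*

**Proof.** Suppose that $R_k=R$ for all large $k$. Theorem 4.2 in setting (A), applied to the $P$-function $F_{1/R}$ on $K^R$, gives $H_{1/R,R}(x^k)\to0$. So the test succeeds again, a contradiction. Hence $R_k\to\infty$, and Lemma 6.2 completes the proof. □

## 7 Final Remarks

For Hölder continuous problems on compact product sets, separated time scales carry iterative regularization and no-regret learning from monotone functions to all $P_0$-functions. In the sense of Theorem 5.1, they carry them no further.

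Two limitations should be noted. First, a schedule that is independent of the problem is slow: the regularization in (1) guarantees gaps only of order $1/\log k$, and in Theorem 4.4 the number $\theta_1=\lambda^{(N-1)(N+4)/2}$ decreases quickly with $N$. Second, the iterates inherit the limiting behaviour of the Tikhonov path. We prove convergence to a single point only when that path converges.

The test in step (S.2) of Algorithm 6.1 is the only place where the players exchange information. We do not know whether it can be avoided on unbounded sets without a growth condition on $F$.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang: *A polynomial-time algorithm for variational inequalities under the Minty condition.* arXiv:2504.03432, 2025.

[2] A.B. Bakushinskii and B.T. Polyak: *On the solution of variational inequalities.* Soviet Mathematics Doklady 15, 1974, pp. 1705–1710.

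[3] G.P. Barker, A. Berman and R.J. Plemmons: *Positive diagonal solutions to the Lyapunov equations.* Linear and Multilinear Algebra 5, 1978, pp. 249–256.

[4] V.S. Borkar: *Stochastic approximation with two time scales.* Systems & Control Letters 29, 1997, pp. 291–294.

[5] M. Bravo, D.S. Leslie and P. Mertikopoulos: *Bandit learning in concave N-person games.* Advances in Neural Information Processing Systems 31, 2018.

[6] R.E. Bruck: *A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space.* Journal of Mathematical Analysis and Applications 48, 1974, pp. 114–126.

[7] F. Facchinei and C. Kanzow: *Beyond monotonicity in regularization methods for nonlinear complementarity problems.* SIAM Journal on Control and Optimization 37, 1999, pp. 1150–1161. (Statement numbers refer to the preprint of May 30, 1997.)

[8] F. Facchinei and J.-S. Pang: *Finite-Dimensional Variational Inequalities and Complementarity Problems.* Springer, New York, 2003.

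[9] M.E. Fisher and A.T. Fuller: *On the stabilization of matrices and the convergence of linear iterative processes.* Proceedings of the Cambridge Philosophical Society 54, 1958, pp. 417–425.

[10] A.D. Flaxman, A.T. Kalai and H.B. McMahan: *Online convex optimization in the bandit setting: gradient descent without a gradient.* Proceedings of the 16th ACM-SIAM Symposium on Discrete Algorithms, 2005, pp. 385–394.

[11] S. Hart and A. Mas-Colell: *Uncoupled dynamics do not lead to Nash equilibrium.* American Economic Review 93, 2003, pp. 1830–1836.

[12] J.S. Jordan: *Three problems in learning mixed-strategy Nash equilibria.* Games and Economic Behavior 5, 1993, pp. 368–386.

[13] A. Kannan and U.V. Shanbhag: *Distributed computation of equilibria in monotone Nash games via iterative regularization techniques.* SIAM Journal on Optimization 22, 2012, pp. 1177–1205.

[14] J. Koshal, A. Nedić and U.V. Shanbhag: *Regularized iterative stochastic approximation methods for stochastic variational inequality problems.* IEEE Transactions on Automatic Control 58, 2013, pp. 594–609.

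[15] D.S. Leslie and E.J. Collins: *Convergent multiple-timescales reinforcement learning algorithms in normal form games.* Annals of Applied Probability 13, 2003, pp. 1231–1251.

[16] D. McFadden: *On Hicksian stability.* In J.N. Wolfe (ed.): Value, Capital and Growth. Edinburgh University Press, 1968, pp. 329–351.

[17] P. Mertikopoulos and Z. Zhou: *Learning in games with continuous action sets and unknown payoff functions.* Mathematical Programming 173, 2019, pp. 465–507.

[18] G. Ravindran and M.S. Gowda: *Regularization of $P_0$-functions in box variational inequality problems.* SIAM Journal on Optimization 11, 2000, pp. 748–760.

[19] G. Scutari, F. Facchinei, J.-S. Pang and D.P. Palomar: *Real and complex monotone communication games.* IEEE Transactions on Information Theory 60, 2014, pp. 4197–4231.

[20] D. Sun: *A regularization Newton method for solving nonlinear complementarity problems.* Applied Mathematics and Optimization 40, 1999, pp. 315–339.

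[21] R. Sznajder and M.S. Gowda: *On the limiting behavior of the trajectory of regularized solutions of a $P_0$-complementarity problem.* In M. Fukushima and L. Qi (eds.): Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods. Kluwer, 1999.

[22] T. Tatarenko and L. Wey Hacker: *Tikhonov regularization for monotone v-GNE problems with non-linear constraints.* arXiv:2611.36188, 2026.

[23] T. Tatarenko and M. Kamgarpour: *Learning Nash equilibria in monotone games.* Proceedings of the 58th IEEE Conference on Decision and Control, 2019.

[24] M. Zinkevich: *Online convex programming and generalized infinitesimal gradient ascent.* Proceedings of the 20th International Conference on Machine Learning, 2003, pp. 928–936.
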